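\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal R}
\newcommand{\B}{\mathcal B}
\newcommand{\Cd}{\mathcal C_{r_1,r_2}}
\newcommand{\Cc}{\mathcal C^{\mathrm{cr}}_{r_1,r_2}}
\newcommand{\Out}{\mathcal O_{r_1,r_2}}
\newcommand{\Mus}{\mathcal M_{r_1,r_2}}
\newcommand{\Pl}{\mathcal P_{r_1,r_2}}
\newcommand{\Ploc}{\mathcal P^{\mathrm{loc}}_{r_1,r_2}}

\begin{document}

\title{Variable Length Coding over the Multiple-Access Channel:
The Exact Region with Common Randomness and Sharper Bounds without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless multiple-access channels without feedback in
which each message is decoded at its own stopping time. For two users, Musy
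gave an outer bound on the achievable rates when the mean of the earlier
decoding time is at least a fraction $r_k>0$ of the mean decoding time of
user $k$. In the regime of his proof, where these means tend to infinity, we
derive a smaller single-letter outer bound and show that it is the exact
region, for every channel, when the terminals share randomness. If both users
have positive capacity, it follows that Musy's bound is tight only when
$r_1=1$, $r_2=1$, or the block code capacity region is a rectangle. For
deterministic codes we give single-letter inner and outer bounds, and we find
the exact region for two classes of channels, one of which contains all
additive channels. The converses rest on a bound on the realized decoding
times that holds for any number of users and any error probability.
\end{abstract}

\section{Introduction}
This paper is about the rates that two transmitters can obtain over a
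multiple-access channel when the receiver chooses a separate time to decode
each message. Codewords are infinite and there is no feedback. Message $k$ is
decoded at a stopping time $N_k$, and its rate is its length in nats divided
by $E[N_k]$. Musy \cite{Musy} introduced this problem, together with the
region $\Cd$ of rates achievable subject to
$E[\min(N_1,N_2)]\ge r_kE[N_k]$. His main result \cite[Theorem 3]{Musy} is an
outer bound on $\Cd$. He showed that it is attained when $r_1=1$ or $r_2=1$.
He also reached some other boundary points, for pentagonal capacity regions
and one ratio of message sizes, by letting both transmitters follow the same
coin.

Rates measured at the receiver go back to Shulman and Feder \cite{SF}. For
decoding times fixed in advance, Liu and Erkip \cite{LE} determined the
two-user completion time region, and Langberg and Effros \cite{LaE} considered
general networks. Variable length multiple-access codes with feedback and a
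single stopping time are treated in \cite{TP} and \cite{TT}. To our knowledge,
Musy's bound has remained the best one for discrete channels with separate
random decoding times.

Here we improve it, working throughout with expected decoding times that tend
to infinity. We first prove that, outside an event whose probability is
essentially the error probability, the \emph{realized} decoding times obey the
same constraints as fixed ones. This holds for any number of users and
contains the strong converse of Dueck \cite{Dueck} and Ahlswede \cite{Ahl}.
Averaging separately over the two decoding orders then gives a new outer
bound. This bound is the exact region for every channel when common randomness
is available. It also tells us precisely when Musy's bound is tight.

Without common randomness, each transmitter can still let its own message
select a transmission schedule, but the two selections are independent. We
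give inner and outer bounds that account for this, with three schedules per
user. They determine $\Cd$ for injective channels, such as $Y=X_1+X_2+Z$, and
for channels with a factorized transition law, such as the collision channel.
On the modulo-2 adder, deterministic codes can do strictly better than fixed
decoding times and strictly worse than common randomness. We do not determine
the deterministic region for all channels.

Section II fixes the definitions. Section III proves the outer bound, and
Section IV compares it with Musy's. Section V shows that it is achieved with
common randomness. Section VI treats deterministic codes.

\section{Definitions}
The channel $p(y|x_1,\dots,x_K)$ is memoryless, with finite alphabets. We have
$K=2$ except where $K$ appears explicitly. Logarithms are natural unless bits
are mentioned, and $\bar\lambda=1-\lambda$ for $\lambda\in[0,1]$.

The block code capacity region $\R$ is the compact convex set of all $R\ge0$
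such that
\[
\sum_{k\in S}R_k\le I(X_S;Y|X_{S^c},Q),\qquad S\subseteq\{1,\dots,K\},
\]
for some $p(q)\prod_kp(x_k|q)$ \cite[Ch.~4]{EGK}. We put
$C_k=\max_{R\in\R}R_k$ and assume that every $C_k$ is positive.

The messages $W_k$ are independent and uniform on $\{1,\dots,M_k\}$. A
\emph{deterministic code} consists of encoders $X_{ki}=x_{ki}(W_k)$, $i\ge1$,
stopping times $N_k$ of the output sequence with finite means, and estimates
$\hat W_k$ that are functions of $Y^{N_k}$. A \emph{code with common
randomness} is a random choice among deterministic codes with the same message
sets. The choice is independent of the messages and known to all terminals.
We write $P_e=\Pr\{\hat W_k\ne W_k\text{ for some }k\}$ and $N=\min(N_1,N_2)$.

\begin{definition}\label{def:ach}
Let $0<r_1,r_2\le1$. A pair $R\ge0$ is in $\Cd$ if, for every $\epsilon>0$,
some deterministic code has $P_e\le\epsilon$, $E[N]\ge1/\epsilon$, and
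\[
E[N]\ge r_kE[N_k],\qquad \log M_k\ge(R_k-\epsilon)E[N_k],\qquad k=1,2.
\]
The region $\Cc\supseteq\Cd$ is defined in the same way with common
randomness.
\end{definition}

The growth of $E[N]$ is also assumed in the proof of
\cite[Theorem 3]{Musy}. Appendix \ref{app:short} shows that the theorem fails
without it.

For $A\subseteq\{1,\dots,K\}$, let
$\R(A)=\{R\in\R:R_k=0\text{ for }k\notin A\}$. For $t\in[0,\infty)^K$, with
sorted entries $t_{(1)}\le\dots\le t_{(K)}$ and $t_{(0)}=0$, define the
Minkowski sum
\[
\B(t)=\sum_{j=1}^K(t_{(j)}-t_{(j-1)})\,\R(\{k:t_k\ge t_{(j)}\}).
\]
This set is positively homogeneous, increasing and Hausdorff continuous in
$t$. For two users and $t_1\le t_2$ it equals
$t_1\R+\{0\}\times[0,(t_2-t_1)C_2]$, the region found for fixed decoding times
in \cite[Theorem 1]{LE}.

\begin{definition}
A two-user channel is \emph{injective}%
\footnote{This is the analogue of a condition used for interference channels
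in \cite{EGC} and \cite{TeT}.}
if there are a channel $G(z|x_1)$ and one-to-one maps $\psi_{x_2}$ with
$p(\psi_{x_2}(z)|x_1,x_2)=G(z|x_1)$, and the same holds, with another channel
and other maps, when the users are exchanged. It is \emph{factorized} if
$p(y|x_1,x_2)=f_1(y,x_1)f_2(y,x_2)$.
\end{definition}

Every channel $Y=X_1+X_2+Z$, with independent noise and alphabets that are
finite subsets of an abelian group, is injective. A channel whose output
determines one of the inputs is factorized. So is the collision channel in
which a successful packet identifies its sender.

\section{Outer Region}
The converse uses two lemmas on the uncertainty that remains at time $t$. For
a deterministic code, define the random variables
\[
H_S(t)=-\log P(W_S|Y^t,W_{S^c})\ge0,
\]
so that $H_S(0)=\sum_{k\in S}\log M_k$ and $H_\emptyset=0$. We abbreviate the
sets $\{k\}$ and $\{1,2\}$ to $k$ and $12$. For a real scale parameter $n$,
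put
\[
\bar n=\lfloor n\log n\rfloor,\qquad \Delta=n^{0.96}.
\]
In the two lemmas and Theorem \ref{th:path}, ``large $n$'' and implied
constants depend on the channel only, and not on the code.

\begin{lemma}\label{lem:path}
For large $n$ and every deterministic $K$-user code, there are distributions
$p_{ki}(\cdot|w_k)$ on $\mathcal X_k$ with the following property. Let
$I_i(S)$ be the value of $I(X_S;Y|X_{S^c})$ under the input law
$\prod_kp_{ki}(\cdot|W_k)$. With probability at least $1-n^{-0.05}$, for all
$S$ and all integers $0\le s\le t\le\bar n$:
\begin{enumerate}
\item[(a)] $-\Delta\le H_S(s)-H_S(t)\le\sum_{s<i\le t}I_i(S)+\Delta$;
\item[(b)] $H_S(t)\le H_{S\setminus D}(t)+\Delta$ whenever $D\subseteq S$ and
every $k\in D$ has $N_k\le t$ and $\hat W_k=W_k$;
\item[(c)] $H_1(t)+H_2(t)\le H_{12}(t)+\Delta$, if $K=2$.
\end{enumerate}
\end{lemma}

The proof combines information-spectrum estimates \cite{Han} with conditioning
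on a few input letters. The latter idea is Ahlswede's wringing \cite{Ahl},
which we use in the averaged form known as correlation rounding \cite{RT}.

\begin{IEEEproof}
Let $\gamma=\sqrt n$. If $P(A|B)$ is a true conditional law and $P'$ is any
other conditional law, Markov's inequality gives
\begin{equation}\label{eq:com}
\Pr\{P'(A|B)>e^\gamma P(A|B)\}\le e^{-\gamma}.
\end{equation}
We shall exclude $O(\bar n^2)$ events of probability at most $e^{-\gamma}$.

The left inequality of (a) is \eqref{eq:com} with $A=W_S$, $B=(Y^t,W_{S^c})$
and $P'=P(W_S|Y^s,W_{S^c})$. Part (c) follows from \eqref{eq:com} and
\[
H_1(t)+H_2(t)-H_{12}(t)=\log\frac{P(W_1|Y^t)P(W_2|Y^t)}{P(W_1,W_2|Y^t)}.
\]
For (b), note that $H_S(t)-H_{S\setminus D}(t)=-\log P(W_D|Y^t,W_{S^c})$. The
sequence $Y^t$ determines whether the users in $D$ have been decoded and, if
so, determines $\hat W_D$. Hence, given $(Y^t,W_{S^c})$, the probability that
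this estimate is correct and has posterior probability below $e^{-\gamma}$ is
at most $e^{-\gamma}$.

It remains to prove the right inequality of (a). Let
$X_i=(X_{1i},\dots,X_{Ki})\in\mathcal X$ and $\ell=\lceil\sqrt n\rceil$. For
any indices $i_0,\dots,i_\ell$, the chain rule gives
\[
\sum_{j=1}^{\ell}I(X_{i_0};X_{i_j}|X_{i_1},\dots,X_{i_{j-1}})
\le\log|\mathcal X|.
\]
Averaging over independent uniform indices in $\{1,\dots,\bar n\}$, we find a
set $J$ of fewer than $\ell$ indices such that $V=(X_i)_{i\in J}$ satisfies
\begin{equation}\label{eq:pin}
\sum_{i,i'\le\bar n}I(X_i;X_{i'}|V)\le\frac{\bar n^2\log|\mathcal X|}{\ell}.
\end{equation}
Now $V=(V_1,\dots,V_K)$, where $V_k$ is a function of $W_k$. The messages are
therefore still independent given $V$. Let $p_{ki}(\cdot|w_k)$ be the law of
$X_{ki}$ given $V_k=V_k(w_k)$. Fix $S$ and define
\begin{align*}
q_i^v(y|x_{S^c})&=\Big(1-\frac1n\Big)\sum_{x_S}p(y|x)
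\prod_{k\in S}\Pr\{X_{ki}=x_k|V_k=v_k\}+\frac1{n|\mathcal Y|},\\
\xi_i&=\log\frac{p(Y_i|X_i)}{q_i^V(Y_i|X_{S^c,i})}.
\end{align*}
Then $|\xi_i|=O(\log n)$ almost surely, and $E[\xi_i|V]\le I_i(S)+2/n$. By
Bayes' rule,
\[
H_S(s)-H_S(t)=\sum_{s<i\le t}\log p(Y_i|X_i)-\log P(Y_{s+1}^t|Y^s,W_{S^c}).
\]
Apply \eqref{eq:com} to the last term, with $P'$ the uniform mixture over $v$
of $\prod_{s<i\le t}q_i^v$. This gives
\begin{equation}\label{eq:xi}
H_S(s)-H_S(t)\le\sum_{s<i\le t}\xi_i+\ell\log|\mathcal X|+\gamma.
\end{equation}

Let $i\ne i'$. Given $V=v$, the covariance of $\xi_i$ and $\xi_{i'}$ equals
that of $E[\xi_i|X_i,V]$ and $E[\xi_{i'}|X_{i'},V]$, because the channel is
memoryless. By Pinsker's inequality it is at most
$O(\log^2n)\sqrt{I(X_i;X_{i'}|V=v)}$. Put
$\Xi_t=\sum_{i\le t}(\xi_i-E[\xi_i|V])$. From \eqref{eq:pin} and the concavity
of the square root,
\[
E[\Xi_t^2]=O(\log^2n)\,(\bar n+\bar n^2\ell^{-1/2})=O(n^{7/4}\log^4n).
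\]
By Chebyshev's inequality, $|\Xi_t|\le n^{0.95}$ at all multiples
$t\le\bar n$ of $\lceil n^{0.95}\rceil$, except with probability
$O(n^{-0.1}\log^5n)$. The increments of $\Xi$ are $O(\log n)$, so in that case
$|\Xi_t|=O(n^{0.95}\log n)$ for every $t\le\bar n$. Substituting in
\eqref{eq:xi} proves (a).
\end{IEEEproof}

The second lemma says that the noise has little influence on $H_k(t)$. It is
needed only in Section VI.

\begin{lemma}\label{lem:conc}
For large $n$ and every deterministic two-user code, there are functions
$h_k(t;w_1,w_2)$, with $h_k(0;\cdot)=\log M_k$, such that with probability at
least $1-1/n$,
\[
|H_k(t)-h_k(t;W_1,W_2)|\le\Delta,\qquad k=1,2,\quad t\le\bar n.
\]
If the channel is injective, $h_k$ can be chosen to depend on $(t,w_k)$ only.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:conc}.
\end{IEEEproof}

\begin{theorem}\label{th:path}
\emph{(Realized decoding times)} For large $n$, every $K$-user code, with or
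without common randomness, satisfies
\[
\Pr\Big\{\big((\log M_k-2K\Delta)^+\big)_k\notin\B(N_1,\dots,N_K)\Big\}
\le P_e+\Pr\{\max_kN_k>\bar n\}+n^{-0.05}.
\]
\end{theorem}

\begin{IEEEproof}
By conditioning on the common randomness, we may assume that the code is
deterministic. Suppose that all decisions are correct, that all
$N_k\le\bar n$, and that the event of Lemma \ref{lem:path} occurs. Let
$A_j=\{k:N_k\ge N_{(j)}\}$ and $A_{K+1}=\emptyset$. Parts (a) and (b) give
\[
H_{S\cap A_j}(N_{(j-1)})\le\sum_{N_{(j-1)}<i\le N_{(j)}}I_i(S\cap A_j)
+H_{S\cap A_{j+1}}(N_{(j)})+2\Delta.
\]
Put $\varphi_i(S)=I_i(S\cap\{k:N_k\ge i\})$. Summing over $j$ yields
$\sum_{k\in S}\log M_k\le\sum_i\varphi_i(S)+2K\Delta$. Let
$z_k=(\log M_k-2K\Delta)^+$. Applying the last inequality to
$\{k\in S:z_k>0\}$, we get $\sum_{k\in S}z_k\le\sum_i\varphi_i(S)$ for all
$S$.

Since the inputs are independent, each $\varphi_i$ is nondecreasing and
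submodular, with $\varphi_i(\emptyset)=0$. For such a function let
$P(\varphi)=\{z\ge0:\sum_{k\in S}z_k\le\varphi(S)\text{ for all }S\}$. The
polymatroid sum theorem \cite[Theorem 44.6]{Sch} states that
$P(\sum_i\varphi_i)=\sum_iP(\varphi_i)$. As
$P(\varphi_i)\subseteq\R(\{k:N_k\ge i\})$, we conclude that
$z\in\B(N_1,\dots,N_K)$.
\end{IEEEproof}

\begin{theorem}\label{th:outer}
\emph{(Outer bound)} Let $\Out$ be the set of pairs $R\ge0$ such that
\begin{align}
\lambda R_1&\le\rho_1\theta a_1,&
\lambda R_2&\le\rho_2\theta a_2+(1-\rho_2)C_2,\label{eq:o1}\\
\bar\lambda R_2&\le\rho_2\bar\theta a'_2,&
\bar\lambda R_1&\le\rho_1\bar\theta a'_1+(1-\rho_1)C_1,\label{eq:o2}
\end{align}
for some $a,a'\in\R$, $\lambda,\theta\in[0,1]$ and $\rho_k\in[r_k,1]$. Then
$\Cd\subseteq\Cc\subseteq\Out$.
\end{theorem}

\begin{IEEEproof}
Take codes as in Definition \ref{def:ach} with $\epsilon\to0$. Set
\[
n=E[N],\quad\rho_k=\frac n{E[N_k]},\quad\mathcal E=\{N_1\le N_2\},\quad
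\lambda=\Pr(\mathcal E),\quad\theta=\frac{E[N1_{\mathcal E}]}n.
\]
By Markov's inequality, the bound in Theorem \ref{th:path} tends to zero. So
there are an event $\mathcal G$ of probability $1-o(1)$ and a random point
$\alpha\in\R$, both functions of $(N_1,N_2)$, such that
\[
n\big(R_k/\rho_k-o(1)\big)1_{\mathcal G}\le N\alpha_k+(N_k-N)C_k,
\qquad k=1,2.
\]
By convexity, $E[N\alpha1_{\mathcal E}]=n\theta a$ and
$E[N\alpha1_{\mathcal E^c}]=n\bar\theta a'$ for some $a,a'\in\R$. Moreover
$N_1-N$ vanishes on $\mathcal E$, $N_2-N$ vanishes on $\mathcal E^c$, and
$E[N_k-N]=n(1/\rho_k-1)$. Integrating over $\mathcal E$ and over
$\mathcal E^c$, and multiplying by $\rho_k/n$, gives \eqref{eq:o1} and
\eqref{eq:o2} up to $o(1)$. The parameters lie in a compact set, so we may
pass to a convergent subsequence.
\end{IEEEproof}

\section{Comments on the Outer Region}
For $c\in\R$, let $R_k(c)=r_kc_k+(1-r_k)C_k$. Musy's outer region, in the form
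given in \cite[Section IV]{Musy}, is
\[
\Mus=\{R\ge0:R\le R(c)\text{ for some }c\in\R\}.
\]
Call $c\in\R$ a \emph{trade-off point} if it is maximal in $\R$ for the
coordinatewise order, $c_1<C_1$ and $c_2<C_2$.

\begin{corollary}\label{cor:comp}
\begin{enumerate}
\item[(i)] $\Out\subseteq\Mus$.
\item[(ii)] If $r_1,r_2<1$ and a trade-off point $c$ is an extreme point of
$\R$, then $R(c)\notin\Out$.
\item[(iii)] If $\max(r_1,r_2)=1$ or $\R=[0,C_1]\times[0,C_2]$, then
$\Cd=\Mus$. In every other case $\Out\ne\Mus$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $c'=\theta a+\bar\theta a'\in\R$. Adding the two inequalities for $R_k$ in
\eqref{eq:o1} and \eqref{eq:o2} gives
\begin{equation}\label{eq:add}
R_k\le\rho_kc'_k+(1-\rho_k)C_k\le R_k(c'),
\end{equation}
which proves (i).

Let $r_1,r_2<1$, let $c$ be a trade-off point, and suppose $R(c)\in\Out$. Then
\eqref{eq:add} gives $c'\ge c$, so $c'=c$, and then $\rho_k=r_k$. The two
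left-hand inequalities in \eqref{eq:o1} and \eqref{eq:o2} now imply
\begin{equation}\label{eq:dec}
c=\theta a+\bar\theta a',\qquad
\frac{r_1\theta a_1}{R_1(c)}+\frac{r_2\bar\theta a'_2}{R_2(c)}\ge1.
\end{equation}
The set $\mathcal K$ of all $c\in\R$ that have such a decomposition is
compact, since $R_k(c)\ge(1-r_k)C_k>0$. It contains no extreme point of $\R$.
Indeed, at an extreme point $\theta a=\theta c$ and
$\bar\theta a'=\bar\theta c$, so the sum in \eqref{eq:dec} is an average of
the numbers $r_kc_k/R_k(c)<1$. This proves (ii).

Suppose in addition that $\R$ is not a rectangle. The function
$g(x)=\max\{y:(x,y)\in\R\}$ is concave, nonincreasing and continuous on
$[0,C_1]$, and $g(C_1)<C_2$. For $x<C_1$ close to $C_1$, the point $(x,g(x))$
is therefore a trade-off point. It lies outside $\mathcal K$, because
$(C_1,g(C_1))$ is extreme. Hence $\Out\ne\Mus$.

If $\R$ is a rectangle, then $\Mus=\R$, which block codes achieve. If
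$r_1=1$, then $R(c)$ is achieved as in \cite[Section V]{Musy}: a block code of
rates $c$ is used for a fraction $r_2$ of the time, and user 2 then transmits
alone. The case $r_2=1$ is symmetric.
\end{IEEEproof}

Thus Musy's bound is what remains of Theorem \ref{th:outer} when the
inequalities for the two decoding orders are added. The sum lets a surplus in
one order pay for a deficit in the other, although both messages must be
delivered in either order.

\section{Achievability with Common Randomness}
We begin with fixed decoding times. If $m\in\B(t)$, write $m$ as a sum of one
vector from each term of $\B(t)$, and concatenate the corresponding random
block codes, as in \cite{Musy} and \cite{LE}. For every $\eta\in(0,1)$ this
gives codes with
\begin{equation}\label{eq:fixed}
M_k=\lfloor e^{n(1-\eta)m_k}\rfloor,\qquad N_k=\lceil nt_k\rceil,\qquad
P_e\to0.
\end{equation}

The following \emph{padding} step makes the ratio constraints hold exactly.
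Let $t$ be a random pair with finitely many values and
\begin{equation}\label{eq:pad}
E[t_k]=e_k\in[1,1/r_k],\qquad E[\min(t_1,t_2)]\ge1.
\end{equation}
Suppose the decoding times are $\nu+\lceil n\hat t_k\rceil$, where $\nu=o(n)$
is not random, and $\hat t$ takes values in the support of $t$ and converges
to $t$ in law. Delay both decisions by $\lceil\eta n\rceil$. If $e_k>1$, the
limit of $E[N]/E[N_k]$ is at least $(1+\eta)/(e_k+\eta)>r_k$. If $e_k=1$, then
$t_k=\min(t_1,t_2)$ on the support, so $N=N_k$. The loss in rate vanishes with
$\eta$.

\begin{theorem}\label{th:cr}
For every two-user channel, $\Cc=\Out$.
\end{theorem}

\begin{IEEEproof}
Let $R\in\Out$. If $\lambda=1$, we may replace $\theta$ and $\rho_1$ by $1$.
If $\lambda=0$, we may replace $\bar\theta$ and $\rho_2$ by $1$. Put
$e_k=1/\rho_k$ and $m_k=R_ke_k$, and let the common randomness choose
\[
t=\frac1\lambda(\theta,\ \theta+e_2-1)\ \text{with probability }\lambda,
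\qquad
t=\frac1{\bar\lambda}(\bar\theta+e_1-1,\ \bar\theta)\
\text{with probability }\bar\lambda.
\]
Then \eqref{eq:pad} holds. By \eqref{eq:o1} and \eqref{eq:o2}, $m\in\B(t)$ in
both cases. Use the codes \eqref{eq:fixed}, pad, and let $\eta\to0$.
\end{IEEEproof}

The same arguments identify all limiting laws of the decoding times, for any
number of users.

\begin{theorem}\label{th:law}
Let $m\in[0,\infty)^K$, let $\mu$ be a probability measure on $[0,\infty)^K$,
and let $0\le\varepsilon<1$. There is a sequence of codes with common
randomness such that $n^{-1}\log M_k\to m_k$, $n^{-1}(N_1,\dots,N_K)$ converges
in law to $\mu$, and $\limsup P_e\le\varepsilon$, if and only if
$\mu\{t:m\in\B(t)\}\ge1-\varepsilon$.
\end{theorem}

\begin{IEEEproof}
The distance $d(t)$ from $m$ to $\B(t)$ is continuous. Given such codes,
Theorem \ref{th:path} and the portmanteau theorem yield
$\mu\{d>\delta\}\le\varepsilon$ for all $\delta>0$, which proves necessity.
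For sufficiency, approximate $\mu$ weakly by finitely supported measures with
the same mass on $\{d=0\}$. Draw $t$ from such a measure. Use
\eqref{eq:fixed} if $d(t)=0$, and otherwise guess at the times
$\lceil nt_k\rceil$. A diagonal sequence with $\eta\to0$ completes the proof.
\end{IEEEproof}

\section{Deterministic Variable Length Codes}
We now return to $\Cd$. Each transmitter selects a mode, and time is divided
into slots. The load of a user in a slot will stand for the new information
that it puts into the channel there.

\subsection{Plans}
\begin{definition}
A \emph{plan} for $m=(m_1,m_2)$ consists of:
\begin{itemize}
\item independent modes $U_1,U_2$, each with at most three values, all of
positive probability;
\item times $0=s_0\le s_1\le\dots\le s_{18}$;
\item for each slot $j\in\{1,\dots,18\}$, a law
$p_j(q)p_j(x_1|q,u_1)p_j(x_2|q,u_2)$ with $|\mathcal Q|\le28$;
\item for each mode pair $u=(u_1,u_2)$, loads $b_{kj}(u)$ and decoding slots
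$l_k(u)\in\{1,\dots,18\}$.
\end{itemize}
Let $F_j(S;u)=(s_j-s_{j-1})I(X_S;Y|X_{S^c},Q)$, computed for slot $j$ and
modes $u$. For all $k$ and $u$ we require
\begin{gather}
0\le b_{kj}(u)\le F_j(k;u),\qquad\sum_jb_{kj}(u)=m_k,\qquad
b_{kj}(u)=0\ \text{ for }j>l_k(u),\label{eq:p1}\\
\sum_{j=i}^{l_k(u)}\big(b_{1j}(u)+b_{2j}(u)\big)
\le\sum_{j=i}^{l_k(u)}F_j(12;u),\qquad1\le i\le l_k(u).\label{eq:p2}
\end{gather}
The plan is \emph{local} if $b_{kj}(u)$ depends on $u$ only through $u_k$. Its
decoding times are $T_k=s_{l_k(U)}$.
\end{definition}

Condition \eqref{eq:p2} says that a queue fed by both loads, and served
$F_j(12;u)$ in slot $j$, is empty when a message is decoded.

Let $\Pl$ be the set of $R\ge0$ for which there are $e_k\in[1,1/r_k]$ and a
plan for $(R_1e_1,R_2e_2)$ with
\begin{equation}\label{eq:p3}
E[T_1]\le e_1,\qquad E[T_2]\le e_2,\qquad E[\max(T_1,T_2)]\le e_1+e_2-1.
\end{equation}
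Define $\Ploc$ in the same way with local plans.

\begin{theorem}\label{th:det}
For every two-user channel,
\[
\Ploc\subseteq\Cd\subseteq\Pl\subseteq\Out.
\]
If the channel is injective, $\Cd=\Ploc$. If it is factorized, $\Cd=\Pl$.
\end{theorem}

The next two subsections prove this theorem. We shall use the following
consequence of \eqref{eq:p1} and \eqref{eq:p2}. Fix $u$, and let
$l=\min_kl_k(u)$ and $\beta_k(j)=\sum_{i\le j}b_{ki}(u)$. Taking the slot
index as part of the time-sharing variable, we have
\begin{equation}\label{eq:cum}
\beta(l)-\beta(j)\in(s_l-s_j)\R\quad(0\le j\le l),\qquad
0\le m_k-\beta_k(l)\le C_k(T_k-s_l).
\end{equation}

\subsection{The converse}
Let $R\in\Cd$. Take codes as in Definition \ref{def:ach} with $\epsilon\to0$,
and put $n=E[N]$. By Theorem \ref{th:path} and Markov's inequality,
$n^{-1}\log M_k$ is bounded. Along a subsequence,
\[
E[N_k]/n\to e_k\in[1,1/r_k],\qquad n^{-1}\log M_k\to m_k\ge R_ke_k,
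\]
and so $E[\max(N_1,N_2)]/n\to e_1+e_2-1$. Choose integers $L\le\bar n$ with
$L/n\to\infty$ and $LP_e/n\to0$.

\emph{Removing the noise.} For a fixed message pair $w$, the quantities $h_k$
and $I_i(S)$ of Lemmas \ref{lem:path} and \ref{lem:conc} are not random. Call
$t\le L$ \emph{admissible} for user $k$ at $w$ if
\begin{align}
-3\Delta\le h_{k'}(s)-h_{k'}(s')&\le\sum_{s<i\le s'}I_i(k')+3\Delta
&&(k'=1,2;\ s\le s'\le L),\label{eq:a1}\\
|h_k(s)|&\le2\Delta&&(t\le s\le L),\label{eq:a2}\\
\sum_{k'=1,2}\big(h_{k'}(s)-h_{k'}(t)\big)&\le\sum_{s<i\le t}I_i(12)+7\Delta
&&(s\le t).\label{eq:a3}
\end{align}
Let $\tau_k(w)$ be the least admissible time, or $L$ if there is none.

Suppose that the events of both lemmas occur, that the decisions are correct,
and that $t=N_1\le L$. Then \eqref{eq:a1} follows from Lemma
\ref{lem:path}(a), and \eqref{eq:a2} for $k=1$ follows from part (b). Parts
(c), (a) and (b), in this order, give
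\[
H_1(s)+H_2(s)\le H_{12}(s)+\Delta
\le H_{12}(t)+\sum_{s<i\le t}I_i(12)+2\Delta
\le H_2(t)+\sum_{s<i\le t}I_i(12)+3\Delta.
\]
Since $H_1(t)\ge0$, this implies \eqref{eq:a3}. Thus $N_1$ is admissible for
user 1, and the same argument applies to user 2. If $N_k>L$, then
$\tau_k\le N_k$ trivially. Hence $\tau_k(W)\le N_k$ for both $k$, outside an
event of probability at most $P_e+n^{-0.05}+1/n$. As $\tau_k\le L$, that event
contributes $o(n)$ to the means, and
\begin{equation}\label{eq:three}
n^{-1}E\big[(\tau_1,\tau_2,\max(\tau_1,\tau_2))\big]
\le(e_1,e_2,e_1+e_2-1)+o(1).
\end{equation}

\emph{Three modes.} Keep the functions $\tau_k$, $h_k$ and $p_{ki}$ fixed. The
left side of \eqref{eq:three} is an average over $w_1$ of finitely many points
of $\mathbb R^3$. Move from it in the direction $(-1,-1,-1)$ to the boundary
of their convex hull. By Carath\'eodory's theorem, the point reached is a
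convex combination of at most three of them. So \eqref{eq:three} remains true
when the law of $W_1$ is replaced by a suitable law on at most three messages.
Now do the same for $W_2$. The two laws remain independent.

Label the selected messages by modes, pass to a subsequence along which their
probabilities converge, and delete the modes whose probability tends to zero.
For each remaining pair $u$, \eqref{eq:three} shows that $\tau_k(u)/n$ is
bounded. Thus $\tau_k(u)<L$ eventually, and $\tau_k(u)$ is admissible.

\emph{Eighteen slots.} Sort the numbers $\tau_k(u)$ as
$n_1\le\dots\le n_{18}$, repeating the largest if needed, and put $n_0=0$.
Choose $l_k(u)$ with $n_{l_k(u)}=\tau_k(u)$. In a nonempty slot $j$, let $Q$ be
uniform on $\{n_{j-1}+1,\dots,n_j\}$, and let user $k$ have input law
$p_{kQ}(\cdot|u_k)$. There are at most $27$ conditional mutual informations to
preserve, three for each mode pair. Carath\'eodory's theorem therefore reduces
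$Q$ to at most $28$ values.

Along a further subsequence, the indices $l_k(u)$ are constant, all these laws
converge, and the limits
\[
s_j=\lim\frac{n_j}n,\qquad
b_{kj}(u)=\lim\frac{h_k(n_{j-1};u)-h_k(n_j;u)}n
\]
exist. The second sequence is bounded by \eqref{eq:a1}. Now \eqref{eq:a1} and
\eqref{eq:a2} give \eqref{eq:p1}, \eqref{eq:a3} gives \eqref{eq:p2}, and
\eqref{eq:three} gives \eqref{eq:p3}. Scaling down the loads of each user
turns this plan for $m$ into a plan for $(R_1e_1,R_2e_2)$. Hence $R\in\Pl$. If
the channel is injective, the plan is local by Lemma \ref{lem:conc}, and
$R\in\Ploc$.

\subsection{The coding schemes}
Take a plan satisfying \eqref{eq:p3}. Let $T'$ be $\max(T_1,T_2)$ plus the
nonnegative constant that makes $E[T']=e_1+e_2-1$. Since
$E[T_k]\le e_k\le E[T']$, some convex combination $t_k$ of $T_k$ and $T'$ has
mean $e_k$. Then $T_k\le t_k\le T'$, so $t$ is a function of the modes and
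satisfies \eqref{eq:pad}. By \eqref{eq:cum}, $m\in\B(T)\subseteq\B(t)$. The
codes \eqref{eq:fixed} and padding therefore show that $\Pl\subseteq\Cc=\Out$.

To dispense with common randomness, let each message consist of a label in
$\{1,\dots,n\}$ and a data part with $\lfloor e^{n(1-\eta)m_k}\rfloor$ values.
The label determines the mode, with frequencies that converge to the law of
$U_k$. The users send their labels in turn, in a preamble of length
$\nu=2\lceil\sqrt n\rceil$. As $C_k>0$, the receiver's estimate $\hat u$ of
the modes is correct with probability tending to one. Slot $j$ then occupies
$\lceil ns_j\rceil-\lceil ns_{j-1}\rceil$ channel uses, with a time-sharing
sequence drawn i.i.d.\ from $p_j(q)$. Message $k$ is announced at time
$\nu+\lceil nt_k(\hat u)\rceil$, followed by padding.

These times depend only on the preamble. It is thus enough to construct random
codebooks for which, in each mode pair $u$, the data of user $k$ can be decoded
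reliably from the first $l_k(u)$ slots. Some realization of the codebooks and
time-sharing sequence is then a deterministic code with the required
performance.

\emph{Local plans.} We use random tree codes.%
\footnote{Tree codes for multiple-access channels were studied by Ar{\i}kan
\cite{Ari}. Here the branching rate changes from slot to slot.}
In mode $u_k$, map the data one-to-one to strings $(d_1,\dots,d_{18})$, where
$d_j$ has $\lceil e^{n(1-\eta)b_{kj}(u_k)}\rceil$ values. For each prefix
$(d_1,\dots,d_j)$, draw the block for slot $j$ independently, letter by
letter, from $p_j(x_k|q,u_k)$. At the end of slot $l=l_k(u)$, the receiver
looks for the unique pair of prefixes of length $l$, one for each user, whose
blocks are jointly typical with the time-sharing and output sequences in every
nonempty slot up to $l$. By \eqref{eq:p1}, the prefix of user $k$ determines
its data.

The true pair passes this test with probability tending to one. Consider the
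wrong pairs whose first errors are in slots $i_1\le i_2$, where $i_1\le l$ and
$i_2=l+1$ means that the second prefix is correct. The other order is
symmetric. There are $O(e^{n(1-\eta)\sigma})$ such pairs, where
\[
\sigma=\sum_{j=i_1}^{i_2-1}b_{1j}+\sum_{j=i_2}^l(b_{1j}+b_{2j}),
\]
and there are none unless $\sigma>0$. By the joint typicality lemma
\cite[Ch.~2]{EGK}, each passes with probability at most
$e^{-n(\Gamma-\delta)}$, where
\[
\Gamma=\sum_{j=i_1}^{i_2-1}F_j(1;u)+\sum_{j=i_2}^lF_j(12;u)
\]
and $\delta>0$ can be made arbitrarily small. Conditions \eqref{eq:p1} and
\eqref{eq:p2} give $\Gamma\ge\sigma$. Taking $\delta<\eta\sigma$ in each of the
finitely many cases makes the error probability vanish. Hence
$\Ploc\subseteq\Cd$.

\emph{Factorized channels.} Here the inputs are independent given $(Q,Y)$, so
$F_j(k;u)=(s_j-s_{j-1})I(X_k;Y|Q)$. Take any plan. For each mode and data
value, draw an independent codeword from the laws $p_j(x_k|q,u_k)$. Decode user
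$k$ by joint typicality in the first $l_k(u)$ slots, treating the other user as
noise. This is reliable because \eqref{eq:p1} gives
$m_k\le\sum_{j\le l_k(u)}F_j(k;u)$. Hence $\Pl\subseteq\Cd$, and Theorem
\ref{th:det} is proved.

\subsection{The value of common randomness}
On injective channels, deterministic codes miss the whole trade-off part of
Musy's boundary, including its flat pieces.

\begin{corollary}\label{cor:gap}
If the channel is injective and $r_1,r_2<1$, then $R(c)\notin\Cd$ for every
trade-off point $c$.
\end{corollary}

\begin{IEEEproof}
Choose a nonzero $\omega\ge0$ with
$\omega\cdot c=\Omega:=\max_{a\in\R}\omega\cdot a$. Since $c_k<C_k$, both
$\omega_k$ are positive, and so is
$\kappa=\omega_1C_1+\omega_2C_2-\Omega$. Suppose that a local plan for
$m_k=e_kR_k(c)$ satisfies \eqref{eq:p3}. By \eqref{eq:cum}, in every mode
pair,
\begin{align*}
\omega\cdot m&\le\Omega s_l+\sum_k\omega_kC_k(T_k-s_l)\\
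&=(\Omega-\omega_2C_2)T_1+(\Omega-\omega_1C_1)T_2+\kappa\max(T_1,T_2).
\end{align*}
The coefficients are nonnegative, so the mean of the right side is at most
$\sum_k\omega_kC_ke_k-\kappa$. On the other hand, $e_kr_k\le1$ gives
\[
\omega\cdot m=\sum_k\omega_k\big(e_kC_k-e_kr_k(C_k-c_k)\big)
\ge\sum_k\omega_kC_ke_k-\kappa.
\]
All these inequalities are therefore equalities. In particular $e_k=1/r_k>1$
and $E[\max(T_1,T_2)]=e_1+e_2-1>E[T_k]$ for both $k$. Also, in every mode pair,
$m_k-\beta_k(l)=C_k(T_k-s_l)$ and $\omega\cdot\beta(l)=\Omega s_l$. With
\eqref{eq:cum}, the latter gives
\begin{equation}\label{eq:busy}
\omega\cdot\beta(j)\ge\Omega s_j\ \text{ for }j\le l,
\quad\text{with equality at }j=l.
\end{equation}

There are thus mode pairs $u$ and $v$ with $T_1(u)<T_2(u)$ and
$T_2(v)<T_1(v)$. Let $\phi_k(u_k)$ be the end time of the last slot in which
user $k$ has positive load in mode $u_k$. The later user is loaded at its full
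capacity between the two decoding times. Hence $\phi_2(u_2)=T_2(u)$ and
$\phi_1(v_1)=T_1(v)$. By symmetry, assume $\phi_2(u_2)\le\phi_1(v_1)$.

Let $j=l_1(u)$. In the mode pair $(v_1,u_2)$, both decoding times are at least
$\phi_2(u_2)>s_j$. Applying \eqref{eq:busy} to this pair and then to $u$, and
using locality, we get
\[
\omega_1\beta_1(j;v_1)+\omega_2\beta_2(j;u_2)\ge\Omega s_j
=\omega_1m_1+\omega_2\beta_2(j;u_2).
\]
So $\beta_1(j;v_1)=m_1$, which means $\phi_1(v_1)\le s_j<\phi_2(u_2)$. This is
a contradiction.
\end{IEEEproof}

As an example, take the binary channel $Y=X_1\oplus X_2$ and $r_1=r_2=9/10$,
and consider the largest rate $R_1=R_2$, in bits.

With fixed decoding times, one of the ratios $E[N]/E[N_k]$ is one. The rate
pair then lies in $\mathcal M_{1,r_2}\cup\mathcal M_{r_1,1}$, and the best rate
is $10/19\approx0.526$.

With common randomness the best rate is $11/20=0.55$. Corollary
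\ref{cor:comp}(i) gives the upper bound, and Theorem \ref{th:cr} attains it
with $\rho_k=9/10$, $\lambda=\theta=1/2$, $a=(11/18,7/18)$ and
$a'=(7/18,11/18)$.

With deterministic codes the best rate is strictly below $11/20$, by Corollary
\ref{cor:gap} and because $\Cd$ is closed. It is at least $8/15\approx0.533$.
To see this, use three slots of unit length with uniform inputs. Let each user
place a unit load in slot 1 with probability $3/4$, and in slot 2 otherwise.
The decoding times are $(2,2)$, $(1,2)$, $(2,1)$ and $(3,3)$, with
probabilities $9/16$, $3/16$, $3/16$ and $1/16$. Thus $E[T_k]=15/8$ and
$E[\min(T_1,T_2)]=27/16=\frac9{10}\cdot\frac{15}8$. After scaling by $16/27$,
this local plan satisfies \eqref{eq:p3} with $e_k=10/9$ and $R_k=8/15$.

\section{Concluding Remarks}
For long codes with common randomness, Theorem \ref{th:cr} determines Musy's
region on every two-user channel, and Theorem \ref{th:law} describes the
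decoding times of any number of users. For deterministic codes, Theorem
\ref{th:det} determines the region on injective and on factorized channels.

The deterministic problem remains open for other channels. There, what the
receiver learns about one message, even when it knows the other, may depend on
the mode of the other user. The outer bound $\Pl$ lets the loads depend freely
on that mode, while the inner bound $\Ploc$ allows no such dependence. Closing
the gap requires knowing which dependences a single codebook can realize.

\appendices
\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}
We use the concentration of the logarithm of an output probability, as in
\cite{PV}, after smoothing to deal with zeros of the channel. By Bayes' rule,
\[
H_1(t)=\log M_1-\sum_{i\le t}\log p(Y_i|X_i)+\log P(Y^t|W_2).
\]
Let $\tilde P(\cdot|w_2)$ be obtained from $P(\cdot|w_2)$ by replacing each
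letter, independently with probability $1/n$, by a uniform letter. Define
$\tilde H_1(t)$ by the same formula with $\tilde P$ in place of $P$.

Since $\tilde P\ge(1-1/n)^tP$, we have $\tilde H_1(t)\ge H_1(t)-2\log n$ for
$t\le\bar n$. By \eqref{eq:com}, $\tilde H_1(t)\le H_1(t)+\sqrt n$, except with
probability $e^{-\sqrt n}$.

The entries of the replacement kernel lie in $[1/(n|\mathcal Y|),1]$. Changing
one output letter therefore changes $\log\tilde P$ by at most
$\log(n|\mathcal Y|)$. Given the messages, the $Y_i$ are independent, and on
their supports $\tilde H_1(t)$ has bounded differences of size $O(\log n)$. Put
$h_1(t;w)=E[\tilde H_1(t)|W=w]$. McDiarmid's inequality \cite{McD} gives
\[
\Pr\{|\tilde H_1(t)-h_1(t;W)|>\Delta/2\}
\le2\exp\Big(-\frac{c\,\Delta^2}{\bar n\log^2n}\Big)
\]
for a constant $c>0$. User 2 is treated in the same way, and a union bound
over $t\le\bar n$ proves the first assertion.

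For an injective channel, let $Z_i=\psi_{X_{2i}}^{-1}(Y_i)$. Given the
messages, the $Z_i$ are independent with laws $G(\cdot|X_{1i})$, and
\[
H_1(t)=\log M_1-\sum_{i\le t}\log G(Z_i|X_{1i})+\log P(Z^t).
\]
Apply the same argument to $Z^t$ and $P(Z^t)$. The resulting conditional mean
does not depend on $w_2$. The case of user 2 is symmetric.

\section{Codes of Bounded Length}\label{app:short}
Musy observes that his converse may depend on the decoding times being large.
We show that it does, already for $r_1=r_2=1$, where $\Mus=\R$. In this
appendix information is measured in bits.

Let $x_1=(z,\zeta)\in\mathbb F_2^d\times\mathbb F_2$, $x_2\in\mathbb F_2^d$,
and $\chi(x_1,x_2)=(-1)^{\zeta+\langle z,x_2\rangle}$. The output is
$(x_1,x_2)$ if $\chi=1$, and an erasure otherwise. For messages in
$\mathbb F_2^d$, let user 1 send $(W_1,0)$ and then $(W_1,1)$, and let user 2
send $W_2$ twice. The receiver stops at the first output that is not erased.
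Then $P_e=0$ and $E[N]\le3/2$, so the sum rate is at least $4d/3$.

Now take any independent inputs. Put $A_k=\lfloor-\log_2p_k(X_k)\rfloor$ and
$\Sigma=A_1+A_2$. The matrix $\chi$ has orthogonal columns of norm
$2^{(d+1)/2}$, and the restriction of $p_k$ to $\{A_k=a\}$ has Euclidean norm
at most $2^{-a/2}$. Hence
\[
\big|E[\chi\,1\{A_1=a_1,A_2=a_2\}]\big|\le2^{(d+1-a_1-a_2)/2}.
\]
Using $1\{\chi=1\}=(1+\chi)/2$ on the event $\Sigma>1.1d$, we obtain
\begin{align*}
I(X_1,X_2;Y)=H(Y)&\le3+E[\Sigma\,1\{\chi=1\}]\\
&\le3+1.1d\Pr\{\Sigma\le1.1d\}+\tfrac12E[\Sigma\,1\{\Sigma>1.1d\}]\\
&\quad+\sum_{a_1+a_2>1.1d}(a_1+a_2)2^{(d+1-a_1-a_2)/2}.
\end{align*}
The last sum tends to zero as $d\to\infty$. Since
$\Pr\{\Sigma>2d+1+x\}\le2^{-x}$, the term before it is at most
$d\Pr\{\Sigma>1.1d\}+O(1)$. The block code sum capacity is thus at most
$1.1d+O(1)$, which is less than $4d/3$ for large $d$.

In this code the inputs are dependent given $\{N\ge2\}$. The proof of
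\cite[Lemma 1]{Musy} treats the inputs as independent given $\{N\ge i\}$. Our
proofs do not use that lemma, and Theorem \ref{th:outer} with Corollary
\ref{cor:comp}(i) confirms Musy's bound under Definition \ref{def:ach}.

\end{document}
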